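# Exact recovery of MIMO switched state-space submodels with causal weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— One submodel of a switched linear system with measured state can be estimated by minimizing a weighted sum of norms of the fitting errors. The recovery condition of Bako, Le, Lauer and Bloch allows the other modes less than a fraction $1/(2\sqrt d)$ of the total weight, where $d$ is the dimension of the regressor. This paper gives recursive weights for which, under random switching, the threshold becomes $1/2$ in every dimension. Assume that, given the past and the current regressor, the mode of interest is active with probability at least $(1+\gamma)/2$, or more generally that its prediction is a geometric median with margin $\gamma$. Its matrices are then recovered exactly from $N$ noise-free samples, except with probability $\delta$, provided that every hyperplane leaves of order $\gamma^{-2}d\log(2d\kappa)\log(2dN/\delta)$ regressors at relative distance more than $1/\kappa$. Neither stability nor a distribution of the regressors is assumed, and the margin may fail at a limited number of instants. For weights computed from the regressors alone, both $\gamma^{-2}d\log(1/\delta)$ and $d\log\kappa$ are shown to be necessary.**

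## I. Introduction

A switched linear system whose state is measured can be identified either by fitting all its submodels at once or by extracting them one by one. Algebraic methods of the first kind [5] use polynomials whose degree is the number of modes. Methods for mixtures of regressions are faster when the regressors are independent and Gaussian, see [6] and the recent work [7], but the states along a trajectory are not of this type. Methods of the second kind [2] treat the samples of the other modes as outliers and solve a convex problem.

For MIMO state-space models, Bako, Le, Lauer and Bloch [1] proposed a weighted sum of Euclidean norms. They proved that it returns a submodel exactly when that submodel carries nearly all the weight. Finding such weights is left in [1] to an iterative scheme without a convergence guarantee. Later deterministic analyses [3], [4] give exact optimality conditions and better computable bounds on the number of outliers.

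Further guarantees are available when outliers occur at random times. For one trajectory and uniform weights, [8] treats stable linear systems with centered sub-Gaussian disturbances, and [9] treats linearly parameterized nonlinear systems. Kim and Lavaei [10] allow non-centered sub-Gaussian disturbances that occur with probability below $1/2$. They require a contractive state matrix, and their sample size contains the tenth power of the ratio between the disturbance size and the excitation level. Diakonikolas, Park and Tzamos [11] remove all dependence on conditioning by means of radial isotropic weights. Their result needs independent, identically distributed regressors and $\tilde O(d^3)$ samples, although it lets the outlier values be chosen with hindsight.

In this paper we keep the convex problem of [1] and compute its weights causally. Only the instants at which a conditional median condition fails then count as outliers. The regressors may depend arbitrarily on the past modes. The required amount of excitation is linear in $d$ up to logarithms, and logarithmic in the conditioning. We also prove that this logarithm cannot be removed by any weights computed from the regressors, so the conditioning-free guarantee of [11] does not extend to dependent regressors with such weights. The median condition is a real restriction: it need not hold for any mode of a system with equally likely modes.

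Several tools come from elsewhere. Online leverage scores and their determinant bound are from [12], and related rescalings appear in [13], [14]. Expanding a random sum over the data vectors with small coefficients is the device of [15] for a fixed design. Our step is to make this expansion causal, so that each coefficient is a martingale. This avoids the extra factor $d$ of the adaptive $\ell_1$ sampling bound in [16]. Lemma 2 is a one-sided relative of the adaptive spectral approximation in [17], and we prove it by the trace exponential method of [18]. The hyperbolic cosine argument in Lemma 3 is due to Pinelis [19].

Section II-A proves the recovery theorem, Section II-B constructs the weights and Section II-C treats noise. Section III applies the result to possibly unstable systems and gives the lower bounds. Section IV concludes.

## II. Switched linear model identification with causal weights

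As in [1], a switched system with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^{n_u}$, output $y(t)\in\mathbb R^{n_y}$ and unknown mode $\sigma(t)\in\{1,\dots,s\}$ is written as
$$z(t)=M_{\sigma(t)}\varphi(t)+e(t),\qquad t=0,\dots,N-1,\tag{1}$$
where
$$M_j=\begin{bmatrix}A_j&B_j\\ C_j&D_j\end{bmatrix},\quad z(t)=\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix},\quad \varphi(t)=\begin{bmatrix}x(t)\\ u(t)\end{bmatrix}\in\mathbb R^d .$$
This section uses only (1), so it also covers any other switched regression. Given weights $w(t)\ge0$, a submodel is estimated by solving
$$\min_M\ \sum_{t=0}^{N-1}w(t)\,\|z(t)-M\varphi(t)\|.\tag{2}$$

Let $\Phi=[\varphi(0)\ \cdots\ \varphi(N-1)]$, $\eta=\max_t\|\varphi(t)\|$ and $W=\operatorname{diag}(w(t))$. For $e=0$ and weights of unit sum, Theorem 1 of [1] states that $M_i$ is the unique solution of (2) if
$$\sum_{t:\ z(t)\neq M_i\varphi(t)}w(t)<\frac1{2\eta\, r(\Phi W)},\qquad \frac1{r(\Phi W)}=\min_{\|\Lambda\|_2=1}\sum_t w(t)\|\Lambda\varphi(t)\|.\tag{3}$$
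Averaging over the matrices $\Lambda$ with a single entry equal to one gives $1/r(\Phi W)\le\eta/\sqrt d$. Hence the threshold in (3) never exceeds $1/(2\sqrt d)$.

### A. Recovery condition

*Notations.* The Euclidean norm is $\|\cdot\|$, the canonical basis vectors are $\mathbf e_k$, and $C$ denotes absolute constants. Let $(\mathcal F_t)$ be any filtration such that $\varphi(t)$ is $\mathcal F_t$-measurable and $\sigma(t)$ is $\mathcal F_{t+1}$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

Fix a mode $i$ and put $f_t=(M_{\sigma(t)}-M_i)\varphi(t)$. Let $\chi_t$ be the indicator of $f_t=0$. Let $\omega_t=f_t/\|f_t\|$, with $\omega_t=0$ if $f_t=0$. The *margin* at time $t$ is
$$\gamma_t=p_t-\|\mu_t\|,\qquad p_t=\mathbb E_t\chi_t,\quad \mu_t=\mathbb E_t\omega_t .$$
For a fixed $\gamma\in(0,1]$, the *exceptional instants* form the set $\mathcal J=\{t:\gamma_t<\gamma\}$.

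The margin is the smallest slope at the origin of $v\mapsto\mathbb E_t\|f_t-v\|$. When it is positive, $M_i\varphi(t)$ is the conditional geometric median of $M_{\sigma(t)}\varphi(t)$. Three cases are of interest.

(a) Since $\|\mu_t\|\le1-p_t$, we have $\gamma_t\ge2\,\mathbb P(\sigma(t)=i\mid\mathcal F_t)-1$, whatever the other submodels are. This corresponds to the majority assumption of [10], [11].

(b) If the other submodels come in conditionally equiprobable pairs symmetric about $M_i$, then $\gamma_t=p_t$, and mode $i$ may be rare. This corresponds to the centered case of [8], [9].

(c) If $\sigma(t)$ is $\mathcal F_t$-measurable, as for deterministic switching, then $\mathcal J=\{t:f_t\ne0\}$.

Define
$$(\alpha_t,\xi_t)=\begin{cases}\big(\gamma\chi_t/p_t,\ \ \omega_t-\chi_t\mu_t/p_t\big),&t\notin\mathcal J,\\ (\gamma,\ 0),&t\in\mathcal J.\end{cases}$$
The event $\{t\in\mathcal J\}$ lies in $\mathcal F_t$, and $p_t\ge\gamma+\|\mu_t\|$ outside it. Therefore
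$$0\le\alpha_t\le1,\qquad \mathbb E_t\alpha_t=\gamma,\qquad\|\xi_t\|\le1,\qquad\mathbb E_t\xi_t=0 .$$
Finally, put $\psi_t=w(t)\varphi(t)$, and let $J(M)=\sum_tw(t)\|(M_{\sigma(t)}-M)\varphi(t)\|$ be the noise-free cost.

*Lemma 1:* For all weights and all $\Lambda$,
$$J(M_i+\Lambda)-J(M_i)\ \ge\ \sum_t\alpha_t\|\Lambda\psi_t\|-\sum_t\xi_t^\top\Lambda\psi_t-2\sum_{t\in\mathcal J}\|\Lambda\psi_t\|.\tag{4}$$

*Proof:* Let $v=\Lambda\varphi(t)$. For $t\notin\mathcal J$, convexity gives
$$\|f_t-v\|-\|f_t\|\ge\chi_t\|v\|-\omega_t^\top v\ge\chi_t\Big(1-\frac{\|\mu_t\|}{p_t}\Big)\|v\|-\xi_t^\top v\ge\alpha_t\|v\|-\xi_t^\top v .$$
For $t\in\mathcal J$, the left-hand side is at least $-\|v\|\ge(\alpha_t-2)\|v\|$. Multiply by $w(t)$ and sum. ■

In case (c) with $\gamma=1$, we have $\alpha_t=1$ and $\xi_t=0$. Positivity of the right-hand side of (4) is then exactly the condition of [1, Lemma 1], from which (3) is derived. In general the middle sum must be controlled for all $\Lambda$ at once, and the weights serve this purpose.

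Let
$$V_t=I+\sum_{j<t}\psi_j\psi_j^\top,\qquad U_t=\gamma I+\sum_{j<t}\alpha_j\psi_j\psi_j^\top .$$
The weights are called *$\tau$-admissible* if each $w(t)$ is $\mathcal F_t$-measurable and $\psi_t^\top V_t^{-1}\psi_t\le\tau$. In the rest of this subsection the weights are $\tau$-admissible, $\delta\in(0,1)$, and
$$L=\log\frac{8dN}{\delta},\qquad 0<\tau\le\frac{\gamma^2}{1536\,L}.\tag{5}$$

For $\theta\in[0,1]$, convexity gives $e^{-\theta\alpha_t}\le1-(1-e^{-\theta})\alpha_t\le1-\theta\alpha_t/2$. Hence, for every $\mathcal F_t$-measurable $\theta\in[0,1]$,
$$\mathbb E_t\exp\big(\theta(\gamma/2-\alpha_t)\big)\le1.\tag{6}$$

*Lemma 2:* Let $\mathcal A_t\in\mathcal F_t$ be the event that $U_j\succeq\frac\gamma4V_j$ for all $j\le t$. Then $\mathbb P(\mathcal A_N)\ge1-d(N+1)e^{-L}$.

*Proof:* Put
$$S_t=\sum_{j<t}(\gamma/2-\alpha_j)\psi_j\psi_j^\top,\qquad X_t=\tau^{-1}V_t^{-1/2}S_tV_t^{-1/2}.$$
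Then $X_{t+1}=TX_tT^\top+(\gamma/2-\alpha_t)bb^\top$, where $T=V_{t+1}^{-1/2}V_t^{1/2}$ and $b=\tau^{-1/2}V_{t+1}^{-1/2}\psi_t$. Both $T$ and $b$ are $\mathcal F_t$-measurable, with $TT^\top\preceq I$ and $\|b\|\le1$.

By (6), $\mathbb E_t\exp((\gamma/2-\alpha_t)bb^\top)\preceq I$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices then gives
$$\mathbb E_t\operatorname{tr}e^{X_{t+1}}\le\operatorname{tr}e^{TX_tT^\top}.$$
By Ostrowski's theorem on congruences, the ordered eigenvalues of $TX_tT^\top$ are those of $X_t$ multiplied by factors in $(0,1]$. The positive eigenvalues do not increase, and each of the others contributes at most one to the trace of the exponential. Thus $\mathbb E_t\operatorname{tr}e^{X_{t+1}}\le\operatorname{tr}e^{X_t}+d$.

It follows that $\operatorname{tr}e^{X_t}+d(N-t)$ is a nonnegative supermartingale with initial value $d(N+1)$. By the maximal inequality, it stays below $e^L$ except with probability $d(N+1)e^{-L}$. In that case $S_t\preceq\tau LV_t\preceq\frac\gamma4V_t$ for all $t$, and so $U_t\succeq\frac\gamma2V_t-S_t\succeq\frac\gamma4V_t$. ■

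*Lemma 3:* Let $t_0\in\{0,\dots,N\}$, and let $v$ be an $\mathcal F_{t_0}$-measurable vector with $v^\top V_{t_0}^{-1}v\le\tau$. Put
$$Y(v,t_0)=\sum_{t=t_0}^{N-1}(v^\top U_t^{-1}\psi_t)\,\xi_t .$$
Then $\mathbb P\big(\mathcal A_N\text{ and }\|Y(v,t_0)\|>1/4\big)\le3e^{-L}$.

*Proof:* Let $h=4\tau/\gamma$, so that $h\le hL\le1$. For $t\ge t_0$ put $a_t=\mathbf 1_{\mathcal A_t}\,v^\top U_t^{-1}\psi_t$, which is $\mathcal F_t$-measurable. On $\mathcal A_t$, both $v^\top U_t^{-1}v$ and $\psi_t^\top U_t^{-1}\psi_t$ are at most $h$. Hence $|a_t|\le h$.

We first bound $\sum a_t^2$. The Sherman–Morrison formula gives
$$v^\top U_t^{-1}v-v^\top U_{t+1}^{-1}v=\frac{\alpha_t(v^\top U_t^{-1}\psi_t)^2}{1+\alpha_t\psi_t^\top U_t^{-1}\psi_t}\ge\frac{\alpha_ta_t^2}2 .$$
Summing yields $\sum\alpha_ta_t^2\le2h$ on $\mathcal A_{t_0}$, and all the $a_t$ vanish outside $\mathcal A_{t_0}$. By (6) with $\theta=a_t^2/h^2$ and Markov's inequality, $\sum(\gamma/2-\alpha_t)a_t^2\le h^2L\le h$ except with probability $e^{-L}$. In that case
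$$\sum a_t^2\le Q:=6h/\gamma=24\tau/\gamma^2.\tag{7}$$

Next, let $F(x)=\cosh(\theta\|x\|)$ with $\theta=1/(8Q)$. Its Hessian is at most $\theta^2F(x)I$, and $F(x+y)\le F(x)e^{\theta\|y\|}$. Taylor's formula with integral remainder gives
$$F(x+y)-\nabla F(x)^\top y\le F(x)\big(e^{\theta\|y\|}-\theta\|y\|\big)\le F(x)e^{\theta^2\|y\|^2}.$$
Applying this successively with $y=a_t\xi_t$, we obtain
$$\mathbb E\Big[F\Big(\sum a_t\xi_t\Big)\exp\Big(-\theta^2\sum a_t^2\Big)\Big]\le1 .$$
The probability that (7) holds and $\|\sum a_t\xi_t\|>1/4$ is therefore at most
$$2e^{\theta^2Q-\theta/4}=2e^{-\gamma^2/(1536\tau)}\le2e^{-L}.$$
Finally, $Y(v,t_0)=\sum a_t\xi_t$ on $\mathcal A_N$. ■

*Theorem 1:* Let the weights be $\tau$-admissible, with $\tau$ as in (5). With probability at least $1-\delta$, the following implication holds. If
$$\lambda_{\min}(V_N)\ge64d\qquad\text{and}\qquad|\mathcal J|\le\frac{\gamma}{64\tau},\tag{8}$$
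then, for every $\Lambda$,
$$J(M_i+\Lambda)-J(M_i)\ \ge\ \frac{\gamma}{32\sqrt\tau}\,\big\|\Lambda V_N^{1/2}\big\|_F .\tag{9}$$
In particular, if $e=0$, then $M_i$ is the unique solution of (2).

*Proof:* Put $Y_j=Y(\psi_j,j+1)$ for $0\le j<N$, and $Y'_k=Y(\sqrt\tau\,\mathbf e_k,0)$ for $1\le k\le d$. By Lemmas 2 and 3, $\mathcal A_N$ holds and all these vectors have norm at most $1/4$, except with probability
$$\big(d(N+1)+3(N+d)\big)e^{-L}\le\delta .$$
We work on this event, which does not depend on $\Lambda$, and assume (8).

Let $G=\sum_t\alpha_t\|\Lambda\psi_t\|$, $\Omega=\|\Lambda U_N^{1/2}\|_F$ and $h=4\tau/\gamma$. We have $U_N\succeq\frac\gamma4V_N\succeq16\gamma d\,I$ and $\|\Lambda\psi_t\|\le\sqrt h\,\Omega$. Hence
$$\Omega^2=\gamma\|\Lambda\|_F^2+\sum_t\alpha_t\|\Lambda\psi_t\|^2\le\Omega^2/16+\sqrt h\,\Omega\,G ,$$
so that $\Omega\le2\sqrt h\,G$. This gives
$$\|\Lambda\|_F\le\frac{\sqrt\tau\,G}{\gamma\sqrt d},\qquad\|\Lambda\psi_t\|\le\frac{8\tau G}\gamma,\qquad\|\Lambda V_N^{1/2}\|_F\le\frac{8\sqrt\tau\,G}\gamma.\tag{10}$$

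Now expand each weighted regressor over the earlier ones:
$$\psi_t=U_tU_t^{-1}\psi_t=\sum_{j<t}\alpha_j(\psi_j^\top U_t^{-1}\psi_t)\,\psi_j+\gamma\sum_{k=1}^d(\mathbf e_k^\top U_t^{-1}\psi_t)\,\mathbf e_k .$$
Exchanging the order of summation and using the first bound in (10), we get
$$\sum_t\xi_t^\top\Lambda\psi_t=\sum_j\alpha_jY_j^\top\Lambda\psi_j+\frac\gamma{\sqrt\tau}\sum_k(Y'_k)^\top\Lambda\mathbf e_k\le\frac G4+\frac{\gamma\sqrt d}{4\sqrt\tau}\|\Lambda\|_F\le\frac G2 .$$
By (8) and the second bound in (10), $2\sum_{t\in\mathcal J}\|\Lambda\psi_t\|\le G/4$. Lemma 1 therefore yields $J(M_i+\Lambda)-J(M_i)\ge G/4$. The third bound in (10) gives (9). ■

Condition (3) charges every sample of another mode, whereas (8) charges only the exceptional instants. In case (a), $\mathcal J$ can be empty while the other modes generate almost half of the data. In case (b), they may generate most of it. The first part of (8) is an eigenvalue test on the data. Neither the number of outputs nor the number of modes appears.

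### B. Computation of the weights

The largest admissible weight at each step is given by the recursion
$$w(t)=\sqrt{\frac{\tau}{\varphi(t)^\top V_t^{-1}\varphi(t)}},\qquad V_{t+1}=V_t+w(t)^2\varphi(t)\varphi(t)^\top,\qquad V_0=I,\tag{11}$$
with $w(t)=0$ if $\varphi(t)=0$. It takes $O(Nd^2)$ arithmetic operations. To describe when it passes the eigenvalue test, define for $\kappa\ge1$
$$\nu_\kappa(\Phi)=\min_{\|\lambda\|=1}\ \big|\{t:\ |\lambda^\top\varphi(t)|>\|\varphi(t)\|/\kappa\}\big| .$$
This is the smallest number of regressors that a hyperplane through the origin leaves at relative distance more than $1/\kappa$.

*Lemma 4:* Let $0<\tau\le1$. If $\nu_\kappa(\Phi)\ge(4d/\tau)\log(1+128d\kappa^2)$, then (11) gives $\lambda_{\min}(V_N)\ge64d$.

*Proof:* Let $K=128d\kappa^2$ and $P_t=\log\det(V_t+KI)-\log\det V_t$. Then $P_t>0$ and $P_0=d\log(1+K)$. If $\varphi(t)=0$, then $P_{t+1}=P_t$. Otherwise
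$$P_t-P_{t+1}=\log(1+\tau)-\log\big(1+\psi_t^\top(V_t+KI)^{-1}\psi_t\big)\ge0 .$$

Suppose that $\lambda^\top V_N\lambda<64d$ for a unit vector $\lambda$. The Cauchy–Schwarz inequality gives $(\lambda^\top\psi_t)^2\le\tau\,\lambda^\top V_t\lambda<64d\tau$ for all $t$. At each instant with $|\lambda^\top\varphi(t)|>\|\varphi(t)\|/\kappa$, it follows that $\|\psi_t\|^2\le K\tau/2$, and so
$$P_t-P_{t+1}\ge\log(1+\tau)-\log(1+\tau/2)\ge\tau/4 .$$
There are thus fewer than $4P_0/\tau$ such instants, which contradicts the hypothesis. ■

The parameter $\tau$ needs no tuning. Run (11) for $\tau=2^{-k}$, $k=0,\dots,\lfloor\log_2N\rfloor$, and let $\hat\tau$ be the smallest of these values for which $\lambda_{\min}(V_N)\ge64d$. We call the corresponding weights the *selected weights*. They depend on $\Phi$ only.

*Corollary 1:* Let $e=0$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following implication holds. If, for some $\kappa\ge1$,
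$$\nu_\kappa(\Phi)\ \ge\ 8d\log(1+128d\kappa^2)\left[\frac{1536}{\gamma^2}\log\frac{8dN^2}\delta+\frac{64\,|\mathcal J|}\gamma\right],\tag{12}$$
then $\hat\tau$ exists and $M_i$ is the unique solution of (2) with the selected weights.

*Proof:* The grid has at most $N$ values. Apply Theorem 1, with $\delta/N$ in place of $\delta$, to every grid value that satisfies the corresponding condition (5), and take a union bound.

Assume (12) and put $\tau_0=4d\log(1+128d\kappa^2)/\nu_\kappa(\Phi)$. Then $2/N\le\tau_0\le1$, so the interval $[\tau_0,2\tau_0]$ contains a grid value. By Lemma 4, $\hat\tau$ exists and $\hat\tau\le2\tau_0$. Thus $1/\hat\tau$ is at least the bracket in (12), which gives both (5) and (8). ■

The logarithmic dependence on $\kappa$ is out of reach of uniform weights. Take $d=2$, $M_1=0$, $M_2=[1\ \ 1]$, $\varphi(0)=\mathbf e_2$ and $\varphi(t)=[1\ \ (-1)^t/\kappa]^\top$ for $t\ge1$, with $\kappa>1$. Then $\nu_{2\kappa}(\Phi)\ge\lfloor(N-1)/2\rfloor$. If $N\le\kappa$ and $\sigma(0)=2$, the unweighted cost decreases from $M_1$ in the direction $\mathbf e_2^\top$, whatever the other modes are. Under independent switching with $\mathbb P(\sigma(t)=2)=1/3$, uniform weights therefore fail with probability at least $1/3$ for all $N\le\kappa$. For fixed $\delta$, the selected weights succeed once $N$ is of order $\log\kappa\,\log\log\kappa$.

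For purely deterministic switching, (12) and (3) complement each other. In the example above with $N\le\kappa$, (3) with uniform weights tolerates no outlier at all. For well-spread regressors, it can tolerate more outliers than (12).

### C. Error bound in the presence of noise

For noisy data, [1] considers the problem
$$\min_M\ \sum_tw(t)\max\big(0,\|z(t)-M\varphi(t)\|-\varepsilon\big).\tag{13}$$
Inequality (9) gives an error bound under the conditions of Theorem 1.

*Theorem 2:* Let the weights be $\tau$-admissible with $\tau$ as in (5), and let $\|e(t)\|\le\varepsilon$ for all $t$. With probability at least $1-\delta$, (8) implies that every solution $M^\star$ of (2) or of (13) satisfies
$$\|M^\star-M_i\|_F\le\frac{64\,\varepsilon}{\gamma}\sqrt{\frac{\tau}{\lambda_{\min}(V_N)}}\ \sum_tw(t).$$

*Proof:* Let $\bar w=\sum_tw(t)$. The cost in (2) lies between $J-\varepsilon\bar w$ and $J+\varepsilon\bar w$. The cost in (13) lies between $J-2\varepsilon\bar w$ and $J$. In both cases $J(M^\star)-J(M_i)\le2\varepsilon\bar w$, and (9) gives the claim. ■

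## III. Examples and lower bounds

The examples in this section are analytical. They use the following estimate of $\nu_\kappa$, obtained by a standard covering argument.

*Lemma 5:* Let $\zeta_1,\dots,\zeta_q\in\mathbb R^d$, with $q\ge4d$, be adapted to a filtration $(\mathcal G_k)$. Suppose that, for some $K,R\ge1$, we have $\|\zeta_k\|\le R$ and $\mathbb P(|\lambda^\top\zeta_k|\le b\mid\mathcal G_{k-1})\le Kb$ for all unit $\lambda$ and all $b>0$. Then, with probability at least $1-2^{-q}$,
$$\nu_\kappa([\zeta_1\ \cdots\ \zeta_q])>q/2\qquad\text{for }\kappa=3072K^2R^2 .$$

*Proof:* Let $b=R/\kappa$, and take a $(b/R)$-net of the unit sphere with at most $(3R/b)^d\le(3R/b)^{q/4}$ points. For a net point $\lambda'$, the probability that $|\lambda'^\top\zeta_k|\le2b$ for at least $q/2$ indices is at most $2^q(2Kb)^{q/2}$. The union over the net has probability at most $2^q(12K^2Rb)^{q/4}=2^{-q}$. Outside this union, every unit $\lambda$ satisfies $|\lambda^\top\zeta_k|>b\ge\|\zeta_k\|/\kappa$ for more than $q/2$ indices. ■

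To verify the hypothesis, we use the following fact. If $g$ is uniform on $[-1,1]^m$, $v\ne0$ and $a\in\mathbb R$, then
$$\mathbb P(|a+v^\top g|\le b)\le b\sqrt m/\|v\|.\tag{14}$$
This follows by conditioning on all entries of $g$ except one for which $|v_k|$ is largest.

### A. One trajectory of a possibly unstable system

Assume that $\|A_j\|_2,\|B_j\|_2\le\beta$ for all $j$, with $\beta\ge1$. Assume also that, for some $\ell\ge1$ and $c\in(0,1]$, every sequence of modes $j_1,\dots,j_\ell$ has a reachability matrix
$$\mathcal R=[A_{j_\ell}\cdots A_{j_2}B_{j_1}\ \ \cdots\ \ A_{j_\ell}B_{j_{\ell-1}}\ \ B_{j_\ell}]$$
with $\mathcal R\mathcal R^\top\succeq c^2I$. Apply the input
$$u(t)=\rho(t)g(t),\qquad\rho(t)=1+\big\|x\big(2\ell\lfloor t/(2\ell)\rfloor\big)\big\|,$$
where $g(t)$ is uniform on $[-1,1]^{n_u}$ and independent of $x(0)$ and of the earlier inputs and modes. The input amplitude thus follows that of the state.

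*Corollary 2:* Under these assumptions, let $e=0$ and $\gamma_t\ge\gamma$ for all $t$. If
$$N\ge C\,\frac{d}{\gamma^2}\Big(\ell\log(2s\beta)+\log\frac dc\Big)\log\frac{2dN}\delta ,$$
then, with probability at least $1-\delta$, $M_i$ is the unique solution of (2) with the selected weights.

*Proof:* Let $q=\lfloor N/(2\ell)\rfloor$. Fix an offset in $\{\ell,\dots,2\ell-1\}$, and consider the first $q$ instants $t$ with this offset modulo $2\ell$. At these instants, $\zeta=\varphi(t)/\rho(t)$ has norm at most $R=(2\ell+1)\beta^{2\ell}\sqrt{n_u}$.

Condition on the history preceding $g(t-\ell)$. This history determines $x(t-\ell)$, $\rho(t)$ and the earlier vectors $\zeta$ with the same offset. For each fixed sequence of $\ell$ intermediate modes, $\lambda^\top\zeta$ is an affine function of $(g(t-\ell),\dots,g(t))$ whose gradient has norm at least $c$. By (14) and a union bound over the $s^\ell$ sequences, the hypothesis of Lemma 5 holds with $K=s^\ell\sqrt{(\ell+1)n_u}/c$.

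For $C$ large enough, $q\ge4d$ and $\ell2^{-q}\le\delta/2$. Summing over the $\ell$ offsets gives $\nu_\kappa(\Phi)\ge\ell q/2\ge N/8$ with probability at least $1-\delta/2$, where $\log\kappa=O(\ell\log(2s\beta)+\log(d/c))$. Corollary 1 with $\delta/2$ and $\mathcal J=\emptyset$ completes the proof. ■

For fixed $\gamma$, $\beta$ and $s$, the sample size is polynomial in $d$ even when $\ell=n$ and $c$ is exponentially small in $n$.

### B. Limits of weights computed from the regressors

We now consider noise-free regressions of the form (1) with scalar $z(t)$ and two submodels. By *failure* we mean that $M_1$ is not the unique solution of (2).

*Theorem 3:* Let $d\ge4$ and $q\ge16$ be integers. Fix any measurable rule that computes nonnegative weights from the whole matrix $\Phi$, causally or not. There are models with the following properties.

(i) For any $\gamma\in[0,1)$: $N=qd$, all margins equal $\gamma$, $\nu_\kappa(\Phi)>N/2$ for some $\kappa\le CN^3$, and failure has probability at least $(1-\gamma^2)^q/16$.

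(ii) With the same regressors, a deterministic switching signal that visits mode 2 only $q$ times causes failure.

(iii) $N=q(d-3)$, all margins equal $1/3$, and with probability at least $1/4$ failure occurs although $\nu_\kappa(\Phi)>N/2$ for $\kappa=Cd^3\,64^q$.

*Proof:* In each case $M_1=0$ and $M_2\varphi(t)>0$ for all $t$. The derivative of the cost at $M_1$ in the direction $\lambda^\top$ is then
$$\Delta(\lambda)=\sum_{\sigma(t)=1}w(t)|\lambda^\top\varphi(t)|-\sum_{\sigma(t)=2}w(t)\,\lambda^\top\varphi(t).$$
Failure occurs if $\Delta(\lambda)<0$ for some $\lambda$. It also occurs if all weights vanish, so we disregard that case. Let the vectors $g(t)$ be independent and uniform on $[-1,1]^d$.

For (i) and (ii), take $M_2=[1\ \cdots\ 1]$ and $\varphi(t)=\mathbf e_{k(t)}+g(t)/(2N)$, where each axis is used $q$ times. By Lemma 5 with $R=2$ and $K=2N\sqrt d$, we can fix a realization with the stated value of $\nu_\kappa$. The weights are then fixed too.

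Let $t_0$ carry the largest weight, and let $k=k(t_0)$. Put $\epsilon_t=1$ if $\sigma(t)=1$ and $\epsilon_t=-1$ otherwise. Then
$$\Delta(\mathbf e_k)\le\sum_{k(t)=k}\epsilon_tw(t)+w(t_0)/2 .$$
Setting $\sigma(t)=2$ exactly on this axis proves (ii).

For (i), let the modes be independent with $\mathbb P_\gamma(\sigma(t)=1)=(1+\gamma)/2$. Failure occurs on the event $\mathcal E$ that $\epsilon_{t_0}=-1$ and the other terms of the sum have a nonpositive total. By symmetry, $\mathbb P_0(\mathcal E)\ge1/4$. This event involves only $q$ modes, on which the likelihood ratio $d\mathbb P_0/d\mathbb P_\gamma$ has second moment $(1-\gamma^2)^{-q}$ under $\mathbb P_\gamma$. The Cauchy–Schwarz inequality gives $\mathbb P_\gamma(\mathcal E)\ge(1-\gamma^2)^q/16$.

For (iii), index time lexicographically by $t=(j,k)$, with $0\le j<q$ and $1\le k\le d-3$. After $\varphi(t)$ is revealed, draw an independent label $\iota(t)$ uniformly from $\{1,2,3\}$. Define
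$$\vartheta_{j,k}=\sum_{j'<j}8^{-j'}\mathbf e_{\iota(j',k)}\in\mathbb R^3,\qquad\varphi(j,k)=\begin{bmatrix}\mathbf e_k\\ \vartheta_{j,k}\end{bmatrix}+\frac{8^{-q}}{2d}\,g(j,k),$$
and take $M_2=[1\ \cdots\ 1\ \ 0\ \ 0\ \ 0]$. For $l\in\{1,2,3\}$, switching law $l$ sets $\sigma(t)=2$ exactly when $\iota(t)=l$. Each law has margin $1/3$. The three laws produce the same matrix $\Phi$, hence the same weights.

Let $\lambda_l\in\mathbb R^d$ have first $d-3$ entries $\mathbf e_l^\top\vartheta_{q,k}$, followed by $-\mathbf e_l$. Its $\ell_1$-norm is at most $2d$, so
$$\big|8^j\lambda_l^\top\varphi(j,k)-\mathbf 1\{\iota(j,k)=l\}\big|\le\tfrac17+\tfrac18=\tfrac{15}{56}.$$
With $W_l=\sum_{\iota(j,k)=l}8^{-j}w(j,k)$, we obtain under law $l$
$$\Delta(\lambda_l)\le-W_l+\tfrac{15}{56}(W_1+W_2+W_3).$$
Since $15/56<1/3$, this is negative when $W_l$ is the largest of the three. For every outcome, at least one law therefore leads to failure. Hence some fixed law does so with probability at least $1/3$.

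Finally, $N\ge4d$, and Lemma 5 applies with $R=2$ and $K=2d^{3/2}8^q$. It gives the stated value of $\nu_\kappa$ except with probability $2^{-N}\le1/12$. ■

Part (i) with $\gamma=0$ shows that the threshold $1/2$ in case (a) is sharp. For $0<\gamma\le1/2$ and small $\delta$, it shows that a condition of the form (12) must require $\nu_\kappa$ of order $\gamma^{-2}d\log(1/\delta)$. Part (ii) forces the order $d\,|\mathcal J|$, and part (iii) with $q\ge\log d$ forces the order $d\log\kappa$. These bounds hold separately. We do not prove that the product of the two logarithms in (12) is necessary.

## IV. Conclusion

We have given explicit weights for the sum-of-norms estimator of [1]. With these weights, a submodel whose prediction is a conditional geometric median with a fixed positive margin, apart from a limited number of instants, is recovered exactly from noise-free data with high probability. The required excitation is nearly linear in the dimension and logarithmic in the conditioning, and no stability assumption is made. For weights computed from the regressors, neither dependence can be removed. An error bound holds under bounded noise.

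Two cases remain outside the analysis: equally likely modes in general position, and frequent long stays in other modes, which create many exceptional instants. Weights that also use the fitting errors are a natural next step for both.
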